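\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\J}{\hat J}
\newcommand{\K}{\mathbb K}
\newcommand{\one}{\mathbf 1}
\newcommand{\EW}{\mathcal E^{\mathrm W}_{\mu_N}}
\newcommand{\PW}{P_{\mathrm W}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CPI}{C_{\mathrm{PI}}}

\title{\bf An Elementary Proof of the Log-Sobolev Inequality\\
for Wolff Dynamics in the 1D Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wolff dynamics samples the Ising model by flipping one random cluster at a
time. Cui and Gong recently obtained an explicit log-Sobolev inequality for this
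chain on a ring of $N$ spins, using the Glauber dynamics and a theorem of
Bauerschmidt and Dagallier. We give a short direct proof with a smaller constant.
The spins are generated from independent three-valued variables, so that changing
one variable either does nothing or flips one cluster. Gross's two-point
inequality and the tensorization of entropy then suffice. A variant of the proof
shows that the best constant has order $(1+\J)N$ at coupling $\J$. As an
application, the sample covariance matrix of $M$ microstates vanishes in norm
when $N\to\infty$ and $N=o(M)$, which relaxes the earlier condition
$N=o(\sqrt M)$.
\end{abstract}

\noindent\textbf{Keywords:} log-Sobolev inequality; Wolff dynamics; Ising model;
tensorization; eigen microstate.

\section{Introduction}
The cluster algorithms of Swendsen and Wang \cite{SW} and Wolff \cite{Wolff} were
designed to speed up simulations of spin systems near criticality. For the Wolff
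dynamics of the one-dimensional (1D) Ising model, coarsening at zero temperature
was studied in \cite{DH,Kr}. At positive temperature, Cui and Gong
\cite[Theorem 3.7]{CG} obtained the log-Sobolev inequality
\begin{equation}\label{eq:CG}
\Ent_{\mu_N}(f^2)\le e^{2\J}(e^{4\J}+1)
\Big(\frac12+\J e^{(e^{2\J}-1)/2}\Big)N\,\EW(f),\qquad \J\in[0,+\infty).
\end{equation}
Here $\mu_N$ is the Gibbs measure on a ring of $N$ spins and $\EW$ is the Wolff
Dirichlet form. Theirs is the only proof of \eqref{eq:CG} known to us. It computes
the transition probabilities, compares the single-site ones with those of the
Glauber dynamics, estimates the susceptibility, and applies a theorem of
Bauerschmidt and Dagallier \cite{BD}. That theorem rests in turn on a criterion
involving the Polchinski equation and on the correlation inequality of Ding, Song
and Sun \cite{DSS}.

In this paper, we prove \eqref{eq:CG} with the smaller constant $e^{4\J}N$ and
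without these ingredients. Remove one edge of the ring and generate the spins from
left to right, each site independently receiving one of the instructions
``$+1$'', ``$-1$'' or ``copy the previous spin''. A change of one instruction can
only flip a single cluster, which is a Wolff move. Tensorizing entropy over the
instructions therefore leads directly to the Wolff Dirichlet form. A variant that
keeps the ring intact gives the constant $(2+4\J)N$, whose order is optimal in
both $N$ and $\J$.

The tools are classical. The joint law of spins and bonds is that of Edwards and
Sokal \cite{ES}, and the change of measure is that of Holley and Stroock
\cite{HS}. The copying construction is the usual percolation description of the
Ising model on a tree (see \cite{EKPS} and \cite[Section 3]{Ly}). For the
Swendsen--Wang dynamics, the product structure of trees and open chains was used
in \cite{CF,DZW}, and entropy factorization for spins and bonds was developed in
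\cite{BCPSV}. Transferring inequalities through a coding by independent variables
is also a familiar idea (see e.g.\ \cite{CGT}). What we add is the observation
that, for this coding, the coordinate differences add up to the cluster
differences in the Wolff Dirichlet form.

As an application, we return to the sample covariance matrix used by Chen and
collaborators \cite{Hu,Sun} to detect condensation of eigen microstates. Cui and
Gong \cite[Theorem 4.6]{CG} showed that, for finite $\J$, its norm tends to zero
when the number $M$ of samples and $N$ grow with $N=o(\sqrt M)$. We obtain this
conclusion for $N=o(M)$.

Section~\ref{sec:2} fixes the notation and states the facts about entropy that we
use. Section~\ref{sec:3} describes the dynamics, proves \eqref{eq:CG} in
Theorem~\ref{thm:main}, and then determines the order of the best constant.
Section~\ref{sec:4} contains the application.

\section{Preliminaries}\label{sec:2}
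\subsection{Notation}
Let $N\ge1$, $[N]=\{1,\dots,N\}$ and $\Omega=\{-1,+1\}^N$. The ring has $N$ edges,
and edge $i$ joins the sites $i-1$ and $i$, where site $0$ means site $N$. (It is a
loop for $N=1$ and a double edge for $N=2$.) We write $\sigma^A$ for $\sigma$ with
the spins in $A$ reversed, and $\one$ for the all-plus configuration. For
$\J\in[0,+\infty)$, put
\[
\theta=\tanh\J,\qquad a=\frac{1+\theta}2,\qquad b=\frac{1-\theta}2,\qquad
\kappa=1-e^{-2\J},
\]
so that $a=b+\theta$, $a/b=e^{2\J}$ and $\kappa a=\theta$. The Gibbs measure
$\mu_N(\sigma)\propto\exp(\J\sum_i\sigma_{i-1}\sigma_i)$ can be written as
\begin{equation}\label{eq:gibbs}
\mu_N(\sigma)=\frac1Z\prod_{i=1}^N w_i(\sigma),\qquad
w_i(\sigma)=\frac{1+\theta\sigma_{i-1}\sigma_i}{2}\in\{a,b\},
\end{equation}
where $Z$ is the normalizing constant.

\subsection{Log-Sobolev and Poincar\'e inequalities}
For a probability measure $\mu$ on a finite set and $g\ge0$, let
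$\Ent_\mu(g)=E_\mu[g\log g]-E_\mu[g]\log E_\mu[g]$. A kernel $P$ that is reversible
for $\mu$ has the Dirichlet form
\[
\mathcal E(f)=\frac12\sum_{\sigma,\eta}\mu(\sigma)P(\sigma,\eta)
[f(\eta)-f(\sigma)]^2 .
\]
We denote by $\CLS$ and $\CPI$ the least constants such that
$\Ent_\mu(f^2)\le\CLS\,\mathcal E(f)$ and $\Var_\mu(f)\le\CPI\,\mathcal E(f)$ for
all real $f$. Linearization gives $2\CPI\le\CLS$ \cite[Lemma 3.1]{DSC}. We use
three standard facts.

\medskip\noindent\emph{Tensorization} \cite[Theorem 4.10]{BLM}. If $g\ge0$ is a
function of finitely many independent variables, and $\Ent_i$ is the entropy in
the $i$-th variable with the others fixed, then
\begin{equation}\label{eq:tensor}
\Ent(g)\le\sum_i E[\Ent_i(g)].
\end{equation}

\noindent\emph{Change of measure} \cite{HS}. If $\mu\le L\nu$ pointwise, then
\begin{equation}\label{eq:HS}
\Ent_\mu(g)\le L\,\Ent_\nu(g).
\end{equation}
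Indeed, $\Ent_\mu(g)=\inf_{c>0}E_\mu[g\log(g/c)-g+c]$, and the integrand is
nonnegative.

\medskip\noindent\emph{Two-point inequality.} If $\mu$ gives masses $p\ge\frac12$
and $1-p$ to two points $x$ and $y$, then
\begin{equation}\label{eq:two}
\Ent_\mu(f^2)\le p\,[f(x)-f(y)]^2 .
\end{equation}
For $p=\frac12$ this is Gross's inequality \cite[Theorem 3]{Gross}. The general
case follows from \eqref{eq:HS} with $L=2p$.

\section{The Wolff dynamics and its log-Sobolev inequality}\label{sec:3}
\subsection{The Wolff dynamics}
One step from $\sigma\in\Omega$ is performed as follows.
\begin{enumerate}
\item Open each edge whose endpoints have equal spins with probability $\kappa$,
independently. Let $\omega\subset[N]$ be the set of open edges. The connected
components of the resulting graph, isolated sites included, are the
\emph{clusters} of $\omega$.
\item Choose a site uniformly and flip its cluster.
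\end{enumerate}
The usual algorithm, as in \cite{Wolff,CG}, grows the cluster from the chosen
site. It tests each edge at most once, so making all the tests in advance gives
the same kernel $\PW$. We write $(Y_k)_{k\ge1}$ for the chain and $\EW$ for its
Dirichlet form.

Let $Q$ be the law of $(\sigma,\omega)$ when $\sigma$ has law $\mu_N$. Call a pair
\emph{compatible} if every open edge joins equal spins; $Q$ vanishes on all other
pairs. Given $f:\Omega\to\mathbb R$, define
\[
\Gamma(\sigma,\omega)=\frac12\sum_{A\text{ cluster of }\omega}
[f(\sigma^A)-f(\sigma)]^2 .
\]

\begin{lemma}\label{lem:ES}
For every compatible pair,
\begin{equation}\label{eq:Q}
Z\,Q(\sigma,\omega)=\theta^{|\omega|}b^{N-|\omega|}.
\end{equation}
The kernel $\PW$ is reversible for $\mu_N$, and
\begin{equation}\label{eq:form}
E_Q[\Gamma]\le N\,\EW(f).
\end{equation}
\end{lemma}
\begin{proof}
Multiply \eqref{eq:gibbs} by the conditional probability of $\omega$. An open edge
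contributes $a\kappa=\theta$. A closed edge contributes $a(1-\kappa)=b$ if its
spins agree, and $b$ otherwise. This is \eqref{eq:Q}. Flipping a cluster preserves
compatibility and hence preserves $Q$, while the choice of cluster depends only on
$\omega$ and the chosen site. This gives reversibility. Finally, a cluster $A$ is
chosen with probability $|A|/N\ge1/N$, which gives \eqref{eq:form}.
\end{proof}

\subsection{The log-Sobolev inequality}
\begin{theorem}\label{thm:main}
For all $N\ge1$, $\J\in[0,+\infty)$ and $f:\Omega\to\mathbb R$,
\[
\Ent_{\mu_N}(f^2)\le e^{4\J}N\,\EW(f).
\]
In particular, \eqref{eq:CG} holds.
\end{theorem}
\begin{proof}
Take independent letters $U_1,\dots,U_N$, where $U_1$ is a fair sign and each
other letter equals $+1$, $-1$ or $*$ with probabilities $b$, $b$ and $\theta$. Set
\[
S_i=\begin{cases}U_i,&U_i\ne *,\\ S_{i-1},&U_i=*,\end{cases}
\qquad\qquad H=\{i:U_i=*\},
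\]
and let $\nu$ be the law of $S$. We regard $H$ as a set of open edges.

\medskip\noindent\textbf{Step 1: One letter controls one cluster.}
Let $A_i=\{i,\dots,j-1\}$, where $j$ is the first index after $i$ with $U_j\ne *$,
or $j=N+1$ if there is none. The clusters of $H$ are exactly the sets $A_i$ with
$U_i\ne *$.

Fix all letters except $U_i$. This determines $A_i$ and the spins outside $A_i$,
and all spins in $A_i$ equal $S_i$. Thus $S$ has two possible values, which differ
by the flip of $A_i$. In particular,
\[
D_i:=[f(S^{A_i})-f(S)]^2
\]
does not depend on $U_i$. The two values have probabilities $\frac12,\frac12$ if
$i=1$, and $a,b$ if $i\ge2$. Since $a=e^{2\J}b$, the larger probability is in both
cases at most $\frac12e^{2\J}\,\mathbb P(U_i\ne *)$. By \eqref{eq:tensor},
\eqref{eq:two} and the independence of $D_i$ and $U_i$,
\begin{equation}\label{eq:key}
\Ent_\nu(f^2)\le\frac{e^{2\J}}2\sum_{i=1}^N\mathbb P(U_i\ne *)\,E[D_i]
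=\frac{e^{2\J}}2\,E\Big[\sum_{i:\,U_i\ne *}D_i\Big]
=e^{2\J}E[\Gamma(S,H)].
\end{equation}

\noindent\textbf{Step 2: Restoring edge $1$.}
The sequence $S$ is a Markov chain that starts from a fair sign and keeps its sign
with probability $a$. Hence $\nu(\sigma)=\frac12\prod_{i=2}^Nw_i(\sigma)$, and
$\mu_N\le(2a/Z)\nu$ by \eqref{eq:gibbs}.

Every value $(\sigma,\omega)$ of $(S,H)$ is compatible and determines all the
letters. Its probability is therefore
$\frac12\theta^{|\omega|}b^{N-1-|\omega|}=Z\,Q(\sigma,\omega)/(2b)$. As
$\Gamma\ge0$, it follows that $E[\Gamma(S,H)]\le Z\,E_Q[\Gamma]/(2b)$. Now
\eqref{eq:HS}, \eqref{eq:key} and \eqref{eq:form} give
\[
\Ent_{\mu_N}(f^2)\le\frac{2a}{Z}\,\Ent_\nu(f^2)
\le\frac ab\,e^{2\J}E_Q[\Gamma]\le e^{4\J}N\,\EW(f).
\]
This implies \eqref{eq:CG}, because $e^{4\J}\le\frac12e^{2\J}(e^{4\J}+1)$.
\end{proof}

\begin{remark}
For $\J>0$ our constant is strictly smaller than that of \eqref{eq:CG}. For $\J=0$
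both equal $N$, the sharp constant for the simple random walk on the hypercube
\cite{Gross,DSC}.
\end{remark}

The usual spectral argument now controls ergodic averages. The next statement
contains \cite[Corollary 3.10 and Theorem 3.11]{CG}. We write $\mathbb P_{\mu_N}$
for the law of the stationary chain.

\begin{corollary}\label{cor:erg}
Let $\J\in[0,+\infty)$ and $C=e^{4\J}N$. Then $\CPI\le C/2$, and for all $M\ge1$
and $f:\Omega\to\mathbb R$,
\begin{align}
\Big\|\frac1M\sum_{k=1}^M\PW^kf-E_{\mu_N}[f]\Big\|^2_{L^2(\mu_N)}
&\le\frac{\max\{1,C/2\}^2}{M^2}\,\Var_{\mu_N}(f),\notag\\
E^{\mathbb P_{\mu_N}}\Big[\Big(\frac1M\sum_{k=1}^Mf(Y_k)-E_{\mu_N}[f]\Big)^2\Big]
&\le\frac CM\,\Var_{\mu_N}(f).\label{eq:erg}
\end{align}
\end{corollary}
\begin{proof}
The first claim follows from $2\CPI\le\CLS$. Hence every eigenvalue $\lambda$ of
$\PW$ on mean-zero functions lies in $[-1,1-2/C]$. Put
$s_n=\sum_{k=1}^n\lambda^k$, with $s_0=0$. In an orthonormal eigenbasis, the two
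left-hand sides are diagonal quadratic forms in $f-E_{\mu_N}[f]$, with coefficients
\[
\frac{s_M^2}{M^2}\qquad\text{and}\qquad
\frac1{M^2}\sum_{k,l=1}^M\lambda^{|k-l|}=\frac1{M^2}\sum_{n=0}^{M-1}(1+2s_n).
\]
If $\lambda\ge0$, then $0\le s_n\le\lambda/(1-\lambda)$. If $\lambda<0$, then
$-1\le s_n\le0$. In both cases $|s_n|\le\max\{1,C/2\}$ and
$1+2s_n\le2/(1-\lambda)\le C$.
\end{proof}

\subsection{The order of the log-Sobolev constant}
This subsection is not needed elsewhere in the paper. Each step in the proof of
Theorem~\ref{thm:main} cost a factor $e^{2\J}$. We reduce the second by placing the
letters around the ring. To reduce the first, we replace \eqref{eq:two} by the sharp
inequality \cite[Theorem A.2]{DSC} for masses $p>q>0$ with $p+q=1$:
\begin{equation}\label{eq:sharp}
\Ent_\mu(f^2)\le\frac{pq\log(p/q)}{p-q}\,[f(x)-f(y)]^2
\le q\Big(1+\log\frac pq\Big)[f(x)-f(y)]^2 .
\end{equation}
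The last step uses $q\log(p/q)\le p-q$. For $p=q$, the resulting bound is
\eqref{eq:two}.

\begin{theorem}\label{thm:order}
For all $N\ge1$ and $\J\in[0,+\infty)$, the Wolff dynamics satisfies
\[
2\lfloor N/2\rfloor\log(1+e^{2\J})\le\CLS\le(1+\kappa^N)(1+2\J)N .
\]
\end{theorem}
\begin{proof}
Now let all the independent letters, including $U_1$, have probabilities
$b,b,\theta$. Let $\varepsilon$ be an independent fair sign, and let $B$ be the
event that every letter is $*$. On $B$, set $S=\varepsilon\one$. Otherwise, let
$S_i$ be the first sign in the cyclic sequence $U_i,U_{i-1},\dots$. Define $H$ and
$\nu$ as before.

A compatible pair with $\omega\ne[N]$ arises from exactly one sequence of letters,
so it has probability $Z\,Q(\sigma,\omega)$. Each of the two pairs $(\pm\one,[N])$
has probability $\theta^N/2$, which is half of $Z\,Q$. Therefore
\begin{equation}\label{eq:ring}
Z=1+\theta^N,\qquad E[\Gamma(S,H)]\le Z\,E_Q[\Gamma],\qquad
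Z\mu_N\le(1+\kappa^N)\nu .
\end{equation}
For the last inequality, note that $\nu=Z\mu_N$ except at $\pm\one$. There
$Z\mu_N=a^N$ and $\nu=a^N-\theta^N/2=(1-\kappa^N/2)a^N$, and we have
$(1+x)(1-x/2)\ge1$ on $[0,1]$.

Let $A_i$ consist of $i$ and the maximal run of stars that follows it around the
ring. Fix $\varepsilon$ and all letters except $U_i$. If one of these letters is a
sign, then the spins outside $A_i$, including $S_{i-1}$, are determined. The spins
in $A_i$ all equal $U_i$ when $U_i\ne *$, and $S_{i-1}$ when $U_i=*$. If none of
these letters is a sign, then $A_i=[N]$, and the same holds with $\varepsilon$ in
place of $S_{i-1}$. So $S$ again takes two values, with probabilities $a$ and $b$,
and $D_i=[f(S^{A_i})-f(S)]^2$ does not depend on $U_i$.

The sign $\varepsilon$ matters only on $B$, where changing it flips the only
cluster. Off $B$, the clusters are the sets $A_i$ with $U_i\ne *$. Since
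$\mathbb P(U_i\ne *)=2b$, \eqref{eq:tensor} and \eqref{eq:sharp} give
\[
\Ent_\nu(f^2)\le E[\mathbb I_B\,\Gamma(S,H)]
+\frac{1+2\J}2\,E\Big[\sum_{i:\,U_i\ne *}D_i\Big]\le(1+2\J)\,E[\Gamma(S,H)].
\]
Together with \eqref{eq:ring}, \eqref{eq:HS} and \eqref{eq:form}, this proves the
upper bound.

For the lower bound, take $\eta\in\Omega$ with $2\lfloor N/2\rfloor$ disagreeing
edges, and let $f=\mathbb I_{\{\eta\}}$. Then
$\Ent_{\mu_N}(f^2)=-\mu_N(\eta)\log\mu_N(\eta)$ and $\EW(f)\le\mu_N(\eta)$, so
$\CLS\ge-\log\mu_N(\eta)$. Since $Z\ge1$, we have
$\mu_N(\eta)\le b^{2\lfloor N/2\rfloor}$, and $1/b=1+e^{2\J}$.
\end{proof}

\begin{remark}
For $N\ge2$, the constant $\CLS$ thus lies between two absolute positive multiples
of $(1+\J)N$. The ratio of the two bounds tends to $1$ if first $N\to\infty$ and
then $\J\to\infty$.
\end{remark}

\section{Application to the condensation of eigen microstates}\label{sec:4}
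\subsection{Background}
The sample covariance matrix of the first $M$ microstates is
\[
\K=\frac1{MN}\sum_{k=1}^MY_kY_k^T .
\]
It is positive semidefinite, with diagonal entries $1/N$. Write $\rho(\K)$ for its
largest eigenvalue and $\|\K\|_1=\max_i\sum_j|\K_{ij}|$. In \cite{Hu,Sun},
condensation means that $\rho(\K)$ has a nonzero limit as $M$ and $N$ grow.

\subsection{Spectral estimates under the iterated and double limits}
The first part below recovers \cite[Theorem 4.3]{CG} by the same argument. The
second part extends \cite[Theorem 4.6]{CG}.

\begin{theorem}
Let $\J\in[0,+\infty)$ and $\chi_N=e^{2\J}(1-\theta^N)/(1+\theta^N)$.
\begin{enumerate}
\item For fixed $N$ and any initial configuration, $\rho(\K)$ and $\|\K\|_1$
converge almost surely to $\chi_N/N\le e^{2\J}/N$ as $M\to\infty$.
\item For all $M,N\ge1$,
\[
E^{\mathbb P_{\mu_N}}\big[\|\K\|_1^4\big]\le
E^{\mathbb P_{\mu_N}}\big[\rho(\K)^2\big]\le\frac{e^{2\J}}N+\frac{e^{4\J}N}M .
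\]
In particular, $\rho(\K)$ and $\|\K\|_1$ tend to $0$ in $L^2(\mathbb P_{\mu_N})$
when $N\to\infty$ and $N=o(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Expanding the product in \eqref{eq:gibbs} and summing over the spins gives the
classical formula
\[
c_{ij}:=E_{\mu_N}[\sigma_i\sigma_j]
=\frac{\theta^{|i-j|}+\theta^{N-|i-j|}}{1+\theta^N}\in[0,1],
\]
with one term for each arc joining $i$ to $j$. Summing the geometric series yields
$\sum_jc_{ij}=\chi_N$ for every $i$.

The chain is irreducible, since each single-site flip has probability at least
$(1-\kappa)^2/N$. By the ergodic theorem, $\K$ converges almost surely to
$(c_{ij}/N)_{i,j}$. This matrix has nonnegative entries and constant row sums
$\chi_N/N$, which proves the first part.

For the second part, apply \eqref{eq:erg} to $f(\sigma)=\sigma_i\sigma_j$. This gives
\[
E^{\mathbb P_{\mu_N}}\big[\rho(\K)^2\big]
\le\sum_{i,j}E^{\mathbb P_{\mu_N}}\big[\K_{ij}^2\big]
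\le\frac1{N^2}\sum_{i,j}\Big(c_{ij}^2+\frac{e^{4\J}N}M\Big)
\le\frac{e^{2\J}}N+\frac{e^{4\J}N}M .
\]
Finally, $\K^2\le\rho(\K)\K$ as quadratic forms. By the Cauchy--Schwarz inequality,
for each $i$,
\[
\Big(\sum_j|\K_{ij}|\Big)^2\le N(\K^2)_{ii}\le N\rho(\K)\K_{ii}=\rho(\K).
\]
Hence $\|\K\|_1^4\le\rho(\K)^2$.
\end{proof}

\begin{remark}
Condensation does occur at $\J=+\infty$ \cite[Theorem 4.1]{CG}. There each step
removes two disagreeing edges until none remain. Thus $Y_k=\pm\one$ for all but at
most $N/2$ indices $k$, and $1\ge\rho(\K)\ge\one^T\K\one/N\ge1-N/(2M)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BD} R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for near
critical Ising models, \emph{Comm. Pure Appl. Math.} 77 (2024); arXiv:2202.02301.
\bibitem{BCPSV} A. Blanca, P. Caputo, D. Parisi, A. Sinclair and E. Vigoda, Entropy
decay in the Swendsen--Wang dynamics on $\mathbb Z^d$, \emph{Ann. Appl. Probab.} 32
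(2022); arXiv:2007.06931.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.
\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Takahashi, Finitary coding and
Gaussian concentration for random fields, arXiv:2602.14618.
\bibitem{CF} C. Cooper and A. M. Frieze, Mixing properties of the Swendsen--Wang
process on classes of graphs, \emph{Random Structures Algorithms} 15 (1999),
242--261.
\bibitem{CG} K. Cui and F. Gong, Log-Sobolev inequality for Wolff dynamics and
application to the condensation of eigen microstate in the 1D Ising model,
arXiv:2605.29608.
\bibitem{DH} B. Derrida and V. Hakim, Coarsening in the 1D Ising model evolving
with Swendsen--Wang dynamics: an unusual scaling, \emph{J. Phys. A} 29 (1996), L589.
\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for
finite Markov chains, \emph{Ann. Appl. Probab.} 6 (1996), 695--750.
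\bibitem{DSS} J. Ding, J. Song and R. Sun, A new correlation inequality for Ising
models with external fields, \emph{Probab. Theory Related Fields} 186 (2023),
477--492.
\bibitem{DZW} J. Du, B. Zheng and J.-S. Wang, Dynamic critical exponents of
Swendsen--Wang and Wolff algorithms by nonequilibrium relaxation,
arXiv:cond-mat/0603038.
\bibitem{ES} R. G. Edwards and A. D. Sokal, Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,
\emph{Phys. Rev. D} 38 (1988), 2009--2012.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on
trees and the Ising model, \emph{Ann. Appl. Probab.} 10 (2000), 410--433.
\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.}
97 (1975), 1061--1083.
\bibitem{HS} R. Holley and D. Stroock, Logarithmic Sobolev inequalities and
stochastic Ising models, \emph{J. Stat. Phys.} 46 (1987), 1159--1194.
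\bibitem{Hu} G. Hu, T. Liu, M. Liu, W. Chen and X. Chen, Condensation of eigen
microstate in statistical ensemble and phase transition, \emph{Sci. China Phys.
Mech. Astron.} 62 (2019), 990511.
\bibitem{Kr} P. L. Krapivsky, Dynamical critical behaviors of the Ising spin chain:
Swendsen--Wang and Wolff algorithms, \emph{J. Phys. A} 37 (2004), 6917.
\bibitem{Ly} R. Lyons, Factors of IID on trees, \emph{Combin. Probab. Comput.} 26
(2017); arXiv:1401.4197.
\bibitem{Sun} Y. Sun et al., Eigen microstates and their evolutions in complex
systems, \emph{Commun. Theor. Phys.} 73 (2021), 065603.
\bibitem{SW} R. H. Swendsen and J.-S. Wang, Nonuniversal critical dynamics in Monte
Carlo simulations, \emph{Phys. Rev. Lett.} 58 (1987), 86--88.
\bibitem{Wolff} U. Wolff, Collective Monte Carlo updating for spin systems,
\emph{Phys. Rev. Lett.} 62 (1989), 361--364.
\end{thebibliography}
\end{document}
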